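\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Exact Loss in Classification Accuracy under Data Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a fraction $\epsilon$ of the training distribution is arbitrary. Yan, Gong, Chen and Zhong showed that a universally consistent two-class classifier then loses at most $\delta=\epsilon/(1-\epsilon)$ in accuracy. When the clean labels are noiseless, randomized classifiers are known to halve this loss. We determine the smallest achievable worst-case loss for every bound on the Bayes risk $R^*$, every number of classes and every $\epsilon\le 1/2$. An explicit rule that knows only $\epsilon$ loses at most $\delta/2+R^*/8$ if $R^*\le4\delta/3$, and at most $(\sqrt{R^*(R^*+4\delta)}-R^*)/2$ otherwise. This is optimal for all $R^*$ up to an explicit threshold, beyond which the minimax loss is constant. In particular, with no assumption on the data, the minimax loss is $\epsilon/(1+\epsilon)$ for $\epsilon\le1/5$. The same minimax values are attained relative to the best member of any class of VC dimension $d$, up to $O(\sqrt{d/n})$, even if the contaminating points are chosen after the clean ones are seen.
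\end{abstract}

\section{Introduction}
When a remote sensing image is mis-registered, some pixels are paired with the wrong land class or the wrong measurements. A classifier trained on that image is still judged by how it performs on correct data. Yan, Gong, Chen and Zhong \cite{YGCZ} studied this problem through the contamination model \cite{Huber}
\begin{equation}\label{eq:model}
\tilde G=(1-\epsilon)G+\epsilon H .
\end{equation}
Training data come from $\tilde G$, test data come from $G$, and $H$ is any distribution of features and labels. They proved that, for two classes, the error of a universally consistent classifier asymptotically exceeds the Bayes risk $R^*$ of $G$ by at most
\[
\delta=\frac{\epsilon}{1-\epsilon}.
\]

This bound is sharp for consistent classifiers, which converge to the Bayes rule of the contaminated distribution. It leaves a question open: {\it how much of the loss is unavoidable, and which classifier avoids the rest?} For two classes and $R^*=0$ the answer is $\delta/2$, by work of Cesa-Bianchi et al.\ \cite{CB} and Blanc \cite{Blanc}. But land classes overlap, as do the classes in most applications. Conflicting labels may then be due to either $G$ or $H$, and a classifier has to allow for both.

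We answer the question for every $\epsilon\le1/2$, which covers the whole range where the bound $\delta$ is informative. Define
\begin{equation}\label{eq:W}
W(\delta,r)=\begin{cases}
\delta/2+r/8, & r\le 4\delta/3,\\[2pt]
\tfrac12\big(\sqrt{r^2+4r\delta}-r\big), & r\ge4\delta/3,
\end{cases}
\end{equation}
and
\begin{equation}\label{eq:U}
U(\delta)=\begin{cases}
\delta/(1+2\delta)=\epsilon/(1+\epsilon), & \delta\le1/4,\\[2pt]
(1+8\delta)/18, & 1/4\le\delta\le1 .
\end{cases}
\end{equation}
Both are strictly less than $\delta$. Our main result is that, for any number of classes, the minimax asymptotic loss over all $G$ with $R^*\le r$ and all $H$ is exactly
\[
\min\{W(\delta,r),\,U(\delta)\}.
\]
The bound $W(\delta,R^*)$ is attained without knowing $R^*$, although $R^*$ is not identifiable from contaminated data. The rule that attains it randomizes between the two most likely labels. We also give a finite sample version for classes of finite VC dimension, in which the contaminating points need not be independent.

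Section~\ref{sec:main} contains the rules, the bounds and their proofs. Section~\ref{sec:related} compares them with earlier work, Section~\ref{sec:num} evaluates them numerically, and Section~\ref{sec:concl} concludes.

\section{Classification under data contamination}\label{sec:main}
\subsection{The statistical learning framework}
Let $\mathcal X=\mathbb R^p$ and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $\Delta_K$ be the set of probability vectors on $\mathcal Y$. Throughout, $0<\epsilon\le1/2$, so $0<\delta\le1$. An upper bound on the amount of contamination may be used as $\epsilon$, since part of $G$ can be absorbed into $H$.

\textbf{Definition.} A rule is a Borel map $\pi:\mathcal X\to\Delta_K$. At $x$ it predicts $y$ with probability $\pi_y(x)$. Its risk is $R(\pi)=\mathbb E_G[1-\pi_Y(X)]$. The Bayes risks of $G$ and $\tilde G$ are $R^*$ and $\tilde R^*$, and the loss of $\pi$ is $R(\pi)-R^*$.

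\textbf{Definition.} An algorithm maps $n$ independent draws from $\tilde G$ to a rule $\pi_n$. The minimax loss is
\[
V(\epsilon,r)=\inf_{\text{algorithms}}\ \sup_{G,H:\ R^*\le r}\ \limsup_{n\to\infty}\ \big(\mathbb E R(\pi_n)-R^*\big).
\]

\textbf{Notation.} We write $|\cdot|$ for the $\ell_1$ norm of a vector and for the total mass of a measure. For a nonnegative vector $v$, put $\rho(v)=|v|-\max_yv_y$.

Let $\nu$ be the $X$-marginal of $G+\delta H=\tilde G/(1-\epsilon)$. Let $q(x)\in\Delta_K$ be the vector of posterior probabilities under $\tilde G$, and let $g_y$ be the density of $G(\cdot\times\{y\})$ with respect to $\nu$. We may take $0\le g\le q$ coordinatewise. Then
\begin{equation}\label{eq:masses}
\begin{gathered}
\int|g|\,d\nu=1,\qquad \int(|q|-|g|)\,d\nu=\delta,\\
\int\rho(g)\,d\nu=R^*,\qquad \int\rho(q)\,d\nu=\delta\tilde R^*/\epsilon,
\end{gathered}
\end{equation}
and every rule satisfies
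\begin{equation}\label{eq:loss}
R(\pi)-R^*=\int\big(\max_yg_y-\langle\pi,g\rangle\big)\,d\nu .
\end{equation}

\subsection{Two bounds on the loss of accuracy}
We first treat $\tilde G$ as known. For $\beta>0$, define
\[
\lambda_\beta(s)=\min\Big\{\frac s2,\ \frac{\beta s}{1-s}\Big\}\quad(0\le s<1),\qquad \lambda_\beta(1)=\frac12 .
\]
Given $q\in\Delta_K$, rank the labels by decreasing $q_y$, breaking ties by index. Let $s$ be the ratio of the second largest entry to the largest. Let $P_\beta(q)\in\Delta_K$ put mass $1-\lambda_\beta(s)$ on the first label and $\lambda_\beta(s)$ on the second.

\begin{theorem}\label{thm:upper}
The following hold for all $G$ and $H$.
\begin{itemize}
\item[a)] Let $\tau=\max\{2,\tilde R^*/\epsilon\}$ and $\beta=1/(\tau(\tau+2))$. Then
\[
R(P_\beta\circ q)-R^*\le W(\delta,R^*).
\]
\item[b)] There is a Borel map $S_\epsilon:\Delta_K\to\Delta_K$, depending only on $\epsilon$ and $K$, such that
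\[
R(S_\epsilon\circ q)-R^*\le U(\delta).
\]
\end{itemize}
\end{theorem}

\textbf{Remark.}
\begin{enumerate}
\item No density is assumed for $G$, and neither bound depends on $K$.
\item A universally consistent algorithm cannot improve on $\delta$, even when $R^*=0$. Take $t<\delta$ and two disjoint cubes. Let $G$ spread masses $t$ and $1-t$ uniformly over them, always with label 1. Let $H$ be uniform on the first cube with label 2. Under $\tilde G$, label 2 is more likely on that cube by a fixed margin, so a consistent algorithm has limiting loss $t$.
\item Some knowledge of $\epsilon$ is therefore necessary. An algorithm that met either bound for all $\epsilon$ at once would be universally consistent, as one sees by taking $H=G$ and $\epsilon\to0$.
\end{enumerate}

Part a) rests on two lemmas. The first shows that the single rule $P_\beta$ satisfies a whole family of pointwise inequalities. This lets the analysis choose an inequality that depends on the unknown $R^*$.

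\begin{lemma}\label{lem:point}
Let $\beta>0$, and let $A,B\in\mathbb R$ satisfy $s(1-\lambda_\beta(s))\le A+Bs$ for all $s\in[0,1]$. Then, for $q\in\Delta_K$ and $0\le g\le q$,
\begin{equation}\label{eq:pointA}
\max_yg_y-\langle P_\beta(q),g\rangle\le\beta\rho(g)+A(|q|-|g|)+B\big(\rho(q)-\rho(g)\big).
\end{equation}
\end{lemma}
\begin{proof}
Taking $s=0$ and $s=1$ gives $A\ge0$ and $A+B\ge1/2$. Number the labels by rank, and put $s=q_2/q_1$ and $\lambda=\lambda_\beta(s)$.

Suppose first that $K=2$. For fixed $\lambda$ the inequality is homogeneous in $(q,g)$, so we rescale to $q=(1,s)$. The line $g_1=g_2$ cuts the rectangle $0\le g\le q$ into two polygons, and on each of them both sides are affine in $g$. It suffices to check the vertices:
\[
\begin{array}{c|c|c}
g&\text{left side}&\text{right side}\\\hline
(0,0)&0&A+(A+B)s\\
(s,s)&0&\beta s+A(1-s)\\
(1,0)&\lambda&(A+B)s\\
(1,s)&\lambda(1-s)&\beta s\\
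(0,s)&s(1-\lambda)&A+Bs
\end{array}
\]
The first two right sides are nonnegative. The next two rows follow from the definition of $\lambda$, and the last row is the hypothesis.

For general $K$, choose $j\ge2$ with $g_j=\max_{y\ge2}g_y$. Put $q'=(q_1,q_2)$ and $g'=(g_1,g_j)$. Since $g_j\le q_j\le q_2$, the two-class inequality applies to $(q',g')$. Moreover,
\[
\max_y g'_y=\max_y g_y,\qquad \rho(g')\le\rho(g),\qquad |q|-|g|\ge|q'|-|g'|+(g_j-g_2).
\]
The right side of \eqref{eq:pointA} can be written as
\[
\beta\rho(g)+(A+B)(|q|-|g|)-B\big(q_1-\max_yg_y\big).
\]
Passing from $(q',g')$ to $(q,g)$ thus raises it by at least $(A+B)(g_j-g_2)$. The left side rises by exactly $\lambda(g_j-g_2)$, and $\lambda\le1/2\le A+B$.
\end{proof}

Write $\omega(u)=W(1,u)$, extended by $\omega(u)=1/2+u/8$ to $u<0$. Then $W(\delta,r)=\delta\,\omega(r/\delta)$. The two branches of $\omega$ meet at $u=4/3$ with value $2/3$ and slope $1/8$. For $u>4/3$ we have $\omega''(u)=-2(u^2+4u)^{-3/2}\in(-1,0)$. Thus $\omega$ is increasing and concave, and $\omega'$ is 1-Lipschitz.

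\begin{lemma}\label{lem:env}
Let $t\ge0$, $\tau=\max\{2,t\}$, $\beta=1/(\tau(\tau+2))$ and $F(u)=\omega(u)-\beta u$. Then
\[
s(1-\lambda_\beta(s))\le F(t-s)\qquad\text{for all }s\in[0,1].
\]
\end{lemma}
\begin{proof}
If $t<2$, then $\beta=1/8$ and $F$ is nonincreasing, so $F(t-s)\ge F(2-s)$. We may therefore assume $t=\tau$.

Put $s_0=\tau/(\tau+1)$ and $u_0=\tau-s_0=\tau^2/(\tau+1)\ge4/3$. Then $\sqrt{u_0^2+4u_0}=\tau(\tau+2)/(\tau+1)$, which gives $\omega(u_0)=s_0$ and $\omega'(u_0)=\beta$. So the concave function $F$ is largest at $u_0$, where it equals $F_0=\tau/(\tau+2)\ge1/2$. Since $F'$ is 1-Lipschitz,
\begin{equation}\label{eq:quad}
F(\tau-s)\ge F_0-\tfrac12(s-s_0)^2 .
\end{equation}

The quantity $s(1-\lambda_\beta(s))$ is the larger of
\[
s-\frac{\beta s^2}{1-s}=F_0-\frac{1+\beta}{1-s}(s-s_0)^2
\qquad\text{and}\qquad
s-\frac{s^2}2=\frac12-\frac{(1-s)^2}2,
\]
the first being omitted at $s=1$. The first identity follows from $(1+\beta)s_0^2=F_0$ and $2(1+\beta)s_0=1+F_0$.

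By \eqref{eq:quad}, the first expression is at most $F(\tau-s)$. So is the second when $s\le s_0$, because then $1-s\ge s_0-s\ge0$. When $s>s_0$ we have $0\le\tau-s\le u_0$. Hence $F(\tau-s)\ge F(0)=1/2$, which again bounds the second expression.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} a)]
Let $t=\tilde R^*/\epsilon$ and $\sigma=t-R^*/\delta$. Let $A+Bs$ be the tangent at $\sigma$ to the concave function $s\mapsto F(t-s)$. By Lemma~\ref{lem:env}, this line satisfies the hypothesis of Lemma~\ref{lem:point}. Integrating \eqref{eq:pointA} and using \eqref{eq:masses} and \eqref{eq:loss}, we get
\[
R(P_\beta\circ q)-R^*\le\beta R^*+\delta(A+B\sigma)=\beta R^*+\delta F(R^*/\delta)=W(\delta,R^*).\qedhere
\]
\end{proof}

For part b), and later for finite samples, we apply a link function to a weighted vote of classifiers. This method is due to Blanc \cite{Blanc} for two classes with noiseless labels. Here the link must also allow for errors that the voters make on clean data.

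Call $(a,b,c)$ \emph{admissible} if $4/9\le a\le1$, $0\le b\le1/8$, $0\le c\le a$, and
\begin{equation}\label{eq:adm}
a+c\ge\tfrac12,\qquad 2c+2\sqrt{a(1+b)}\ge1+a .
\end{equation}
For such a triple and $m\in[0,1]$, define
\begin{gather*}
\ell(m)=(1+b)m-b-c,\qquad \kappa(m)=1+a-c-a/m,\\
\phi(m)=\max\{0,\ell(m),\kappa(m)\},
\end{gather*}
with $\kappa(0)=-\infty$.

\begin{lemma}\label{lem:link}
The function $\phi$ is nondecreasing, 3-Lipschitz and $[0,1]$-valued. For all $\mathbf m\in\Delta_K$, we have $\sum_y\phi(m_y)\le1$.
\end{lemma}
\begin{proof}
Both $\ell$ and $\kappa$ are increasing, with $\ell(m)\le m$ and $\kappa(m)\le1$. Since
\[
\kappa(m)-\ell(m)=(1-m)(1+b-a/m),
\]
the inequality $\kappa(m)>\ell(m)$ forces $m>a/(1+b)>1/3$. At such points, $\kappa'(m)=a/m^2\le(1+b)^2/a<3$. This proves the first statement.

Call a label $y$ heavy if $\kappa(m_y)>\ell(m_y)$. There are at most two heavy labels. For the others, $\phi(m_y)=\ell_+(m_y)\le m_y$, where $\ell_+=\max\{0,\ell\}$. This settles the case of no heavy label.

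Suppose there is one heavy label, with mass $m$. The function $\ell_+$ is convex and vanishes at 0, so it is superadditive. The sum is thus at most $\kappa_+(m)+\ell_+(1-m)$, and each of these terms is at most 1. If both are positive, then by \eqref{eq:adm} their sum is
\[
2+a-2c-a/m-(1+b)m\le2+a-2c-2\sqrt{a(1+b)}\le1 .
\]

Suppose there are two heavy labels, with total mass $M$. On $(0,1/2]$, the function $t-\kappa(t)$ decreases to $a+c-1/2\ge0$, so $\kappa(t)\le t$ there. If $\kappa$ is positive at both masses, concavity bounds their contribution by $2\kappa(M/2)\le M$. The other labels contribute at most $1-M$. If $\kappa$ is not positive at one of the two masses, then $\phi=\ell_+=0$ there, and the argument for one heavy label applies.
\end{proof}

By Lemma~\ref{lem:link}, the formula
\[
\Phi(\mathbf m)_y=\phi(m_y)+\frac1K\Big(1-\sum_{j}\phi(m_j)\Big)
\]
defines a map $\Phi:\Delta_K\to\Delta_K$ with $\Phi(\mathbf m)_y\ge\phi(m_y)$. Put
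\[
w(m)=\min\{1+b,\ 1+a-c-\phi(m)\},\qquad\Psi(m)=\int_0^mw(t)\,dt .
\]
The function $w$ is nonnegative, continuous and nonincreasing, so $\Psi$ is concave and continuously differentiable.

Let $\mathcal F$ be a nonempty class of maps $\mathcal X\to\mathcal Y$. For a finitely supported probability $\mu$ on $\mathcal F$, write $m_\mu(x,y)=\mu\{f:f(x)=y\}$.

\begin{lemma}\label{lem:vote}
Let $Q$ be a finite measure on $\mathcal X\times\mathcal Y$ with finite support, and let $\mu$ maximize $\int\Psi(m_\mu)\,dQ$. Then, for every $f\in\mathcal F$ and every measure $Q_0$ with $0\le Q_0\le Q$,
\[
\int\big(1-\phi(m_\mu)\big)\,dQ_0\le(1+b)\,Q_0\{f(x)\ne y\}+a(|Q|-|Q_0|)+c|Q_0| .
\]
\end{lemma}
\begin{proof}
A maximizer exists, since $\mathcal F$ has finitely many restrictions to the support of $Q$. Write $m=m_\mu(x,y)$, $e=1-\phi(m)$ and $I=\mathbf 1\{f(x)=y\}$. Moving $\mu$ towards the point mass at $f$ cannot increase the objective, so
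\begin{equation}\label{eq:foc}
\int w(m)(I-m)\,dQ\le0 .
\end{equation}

From $\phi\ge\ell$ we get $e-c\le(1+b)(1-m)$. From $\phi\ge\kappa$ we get $m(e-c)\le a(1-m)$, that is, $e-c\le(e+a-c)(1-m)$. Together these say that $e-c\le w(m)(1-m)$. Hence
\[
L:=e-c-w(m)(1-I)\le w(m)(I-m),
\]
and $\int L\,dQ\le0$ by \eqref{eq:foc}.

The definition of $w$ and the condition $c\le a$ give two lower bounds:
\[
L\ge e-c-(1+b)(1-I)\qquad\text{and}\qquad L\ge-a.
\]
Integrate the first against $Q_0$ and the second against $Q-Q_0$, and add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} b)]
Take
\begin{equation}\label{eq:tripleU}
(a,b,c)=\big(s^2,\,0,\,(1-s)^2/2\big),\qquad s=\max\{2/3,\ 1/(1+2\delta)\}.
\end{equation}
This triple is admissible. Indeed $a+c-1/2=s(3s-2)/2\ge0$, and the second condition in \eqref{eq:adm} holds with equality. Substitution gives $a\delta+c=U(\delta)$.

For $q\in\Delta_K$, let $\mathbf m(q)$ be the maximizer of $\sum_yq_y\Psi(m_y)$ over $\Delta_K$ with least Euclidean norm. This is a Borel function of $q$, being the limit as $k\to\infty$ of the unique, continuous maximizers obtained by subtracting $\|\mathbf m\|_2^2/k$. Set $S_\epsilon(q)=\Phi(\mathbf m(q))$.

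Apply Lemma~\ref{lem:vote} at a single point $x$, with $\mathcal F$ the $K$ constant classifiers, $Q=q$ and $Q_0=g$. Taking $f$ to be a label that maximizes $g_y$ gives
\begin{equation}\label{eq:pointB}
\max_yg_y-\langle S_\epsilon(q),g\rangle\le a(|q|-|g|)+c|g|\qquad(0\le g\le q).
\end{equation}
Integration against $\nu$ bounds the loss by $a\delta+c$.
\end{proof}

Both rules can be learned from the contaminated sample.

\begin{theorem}\label{thm:learn}
There are two algorithms, each using only $\epsilon$ and the sample, whose outputs $\pi_n$ and $\pi_n'$ satisfy, for all $G$ and $H$, almost surely,
\[
\limsup_{n\to\infty}R(\pi_n)-R^*\le W(\delta,R^*),\qquad
\limsup_{n\to\infty}R(\pi'_n)-R^*\le U(\delta).
\]
\end{theorem}
\begin{proof}
From the first half of the sample, form an estimate $\hat q_n:\mathcal X\to\Delta_K$ such that $\xi_n=\int|\hat q_n-q|\,d\nu\to0$ almost surely for every $\tilde G$. The moving window estimate with bandwidth $h_n\to0$ and $nh_n^p\to\infty$ has this property, since it is strongly universally $L_1$ consistent for bounded responses \cite{DK}. Using the uniform vector on empty windows, in place of zero, at most doubles its error.

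Let $\hat R_n$ be the average of $\rho(\hat q_n(X_i))$ over the second half. Hoeffding's inequality, applied conditionally on the first half, and the Borel--Cantelli lemma show that $\hat R_n-\mathbb E_{\tilde G}\rho(\hat q_n(X))\to0$ almost surely. Since $\xi_n\to0$, it follows that $\hat R_n\to\tilde R^*$. Define $\hat\beta_n$ as $\beta$ is defined, with $\hat R_n$ in place of $\tilde R^*$. Then $\hat\beta_n\to\beta>0$. The outputs are $\pi_n=P_{\hat\beta_n}\circ\hat q_n$ and $\pi_n'=S_\epsilon\circ\hat q_n$.

Let $\hat g_n=\min\{g,\hat q_n\}$ coordinatewise, so that $|\hat g_n-g|\le|\hat q_n-q|$. Apply \eqref{eq:pointA} to $(\hat q_n,\hat g_n)$, with the same $\beta,A,B$ as in the proof of Theorem~\ref{thm:upper}. The right side of \eqref{eq:pointA} is Lipschitz in $(q,g)$. For a fixed prediction vector, the left side is 2-Lipschitz in $g$. Hence
\[
R(P_\beta\circ\hat q_n)-R^*\le W(\delta,R^*)+O(\xi_n).
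\]
For $\beta_1\le\beta_2$ we have $(\beta_1/\beta_2)\lambda_{\beta_2}\le\lambda_{\beta_1}\le\lambda_{\beta_2}$. So $\lambda_{\hat\beta_n}\to\lambda_\beta$ uniformly, and replacing $\beta$ by $\hat\beta_n$ changes the risk by $o(1)$. This proves the first claim. Applying \eqref{eq:pointB} to $(\hat q_n,\hat g_n)$ proves the second in the same way.
\end{proof}

\textbf{Remark.} If $X$ has a density under $G$, as assumed in \cite{YGCZ}, the final classifier can be made deterministic by randomized rounding (compare \cite[Claim A.1]{Blanc}). Partition $\mathbb R^p$ into cubes of side $1/n$, and draw one independent uniform variable per cube. Label $x$ by the quantile of $\pi_n(x)$ at the variable of its cube. Given the sample, the risk of this classifier has mean $R(\pi_n)$. Its variance is at most the largest $G$-mass of a cube, which tends to zero. Both bounds thus hold in probability for ordinary classifiers $\mathcal X\to\mathcal Y$.

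\subsection{Optimality of the bounds}
Define the threshold
\[
r_\delta=\begin{cases}1/(2+4\delta),&\delta\le1/4,\\ 4(1-\delta)/9,&1/4\le\delta\le1.\end{cases}
\]
We have $r_\delta\ge4\delta/3$ exactly when $\delta\le1/4$, and substitution in \eqref{eq:W} gives
\begin{equation}\label{eq:cross}
W(\delta,r_\delta)=U(\delta)=\tfrac12-r_\delta .
\end{equation}

\begin{theorem}\label{thm:exact}
For all $K\ge2$, $0<\epsilon\le1/2$ and $r\ge0$,
\[
V(\epsilon,r)=\min\{W(\delta,r),\,U(\delta)\}.
\]
For $r\le r_\delta$, the lower bound is attained by distributions that have a density and Bayes risk exactly $r$. It holds even for algorithms that know $\tilde G$.
\end{theorem}

\textbf{Remark.} The first algorithm of Theorem~\ref{thm:learn} is thus minimax for all $r\le r_\delta$ simultaneously. When $\epsilon\le1/5$, this includes all Bayes risks up to $1/3$.

\begin{proof}
The upper bound follows from Theorem~\ref{thm:learn}, the reverse Fatou lemma and the monotonicity of $W$ in $r$. By \eqref{eq:cross} and monotonicity, it remains to show that $V(\epsilon,r)\ge W:=W(\delta,r)$ for $r\le r_\delta$. In this range $r+W\le1/2$.

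Choose
\[
(u,v,s)=\begin{cases}
(\delta-3r/4,\ 3r,\ 2/3),&r\le4\delta/3,\\
\big(0,\ 2(r+W),\ r/(r+W)\big),&r>4\delta/3 .
\end{cases}
\]
In both cases $u,v\ge0$, $0<s<1$, and
\begin{equation}\label{eq:uvs}
u+\frac{v(1-s)}{2s}=\delta,\qquad\frac{vs}2=r,\qquad\frac{u+v}2=r+W\le\frac12 .
\end{equation}
In the second case, the first identity is the relation $W(r+W)=r\delta$.

We use labels 1 and 2 and one coordinate $x\in[0,3)$. Any other coordinates are independent and uniform on $[0,1]$. View $[2,3)$ as a circle. Let $\theta=(j,J)$, where $j$ is uniform on $\{1,2\}$ and $J$ is an independent, uniformly placed arc of length $1-s$. Define $G_\theta$ and $\delta H_\theta$ by the following Lebesgue densities for the two labels, where $e_1=(1,0)$ and $e_2=(0,1)$:
\[
\begin{array}{c|c|c}
\text{region}&G_\theta&\delta H_\theta\\\hline
{[0,1)}&(1-u-v,\ 0)&(0,0)\\
{[1,2)}&u\,e_j&u\,e_{3-j}\\
{[2,3)\setminus J}&(v/(2s),\ v/2)&(0,0)\\
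J&(0,\ v/2)&(v/(2s),\ 0)
\end{array}
\]
By \eqref{eq:uvs}, both $G_\theta$ and $H_\theta$ are probability distributions, and $G_\theta$ has Bayes risk $sv/2=r$. The sum $G_\theta+\delta H_\theta$ does not depend on $\theta$, so neither does the law of the output $\pi_n$.

Averaged over $\theta$, the densities of $G_\theta$ are $(u/2,u/2)$ on $[1,2)$ and $(v/2,v/2)$ on $[2,3)$. Every rule therefore has average risk at least $(u+v)/2=r+W$. So for each $n$, the expected loss averaged over $\theta$ is at least $W$. By the reverse Fatou lemma, there is a fixed $\theta$ for which the limit superior of the expected loss is at least $W$.
\end{proof}

\subsection{A finite sample bound}
Let $\mathcal F$ be a class of maps $\mathcal X\to\mathcal Y$ satisfying the usual measurability conditions, and put $R_{\mathcal F}=\inf_{f\in\mathcal F}R(f)$. The class need not contain the Bayes rule. Let $d<\infty$ be the VC dimension of the sets $\{(x,y):f(x)=y\}$, $f\in\mathcal F$. For $K=2$, this is the VC dimension of $\mathcal F$.

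We now allow a stronger form of contamination. First, $n$ points are drawn independently from $G$. Then $N$ further points are added, which may depend on them and on each other in any way. The algorithm receives the unordered collection of all $n+N$ points $(x_i,y_i)$. Given an admissible triple, it computes
\[
\hat\mu\in\arg\max_\mu\sum_i\Psi\big(m_\mu(x_i,y_i)\big),\qquad\hat\pi(x)=\Phi\big(m_{\hat\mu}(x,\cdot)\big).
\]

\begin{theorem}\label{thm:finite}
Let $0<\gamma<1$ and $\zeta=C\sqrt{(d+\log(2/\gamma))/n}$, where $C$ is a suitable absolute constant. With probability at least $1-\gamma$, whatever points are added,
\[
R(\hat\pi)-R_{\mathcal F}\le a\,N/n+b\,R_{\mathcal F}+c+\zeta .
\]
In particular, the right side can be made at most
\begin{itemize}
\item[a)] $N/(2n)+R_{\mathcal F}/8+\zeta$, with no prior knowledge;
\item[b)] $U(\delta)+\zeta$, if it is known that $N\le\delta n$;
\item[c)] $W(\delta,r)+\zeta$, if it is known that $N\le\delta n$ and $R_{\mathcal F}\le r$.
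\end{itemize}
\end{theorem}
\begin{proof}
Let $G_n$ be the empirical distribution of the clean points. Apply Lemma~\ref{lem:vote} with $Q_0=G_n$ and with $Q$ giving mass $1/n$ to each received point. For all $f\in\mathcal F$,
\[
\int\big(1-\phi(m_{\hat\mu})\big)\,dG_n\le(1+b)\,G_n\{f(x)\ne y\}+aN/n+c .
\]

We use three standard facts about Rademacher averages \cite[Section 3]{BBL}. For a class of indicators of VC dimension $d$, the average is $O(\sqrt{d/n})$. It is unchanged by taking convex hulls. Composition with a Lipschitz function vanishing at zero multiplies it by at most twice the Lipschitz constant.

Each $m_\mu$ is a convex combination of the indicators $\mathbf 1\{f(x)=y\}$, and $\phi$ is 3-Lipschitz with $\phi(0)=0$. So the class of all $\phi\circ m_\mu$ has Rademacher average $O(\sqrt{d/n})$. Symmetrization and the bounded differences inequality now give an event of probability at least $1-\gamma$, determined by the clean points. On it, the $G$ and $G_n$ integrals of every $\phi\circ m_\mu$ and every $\mathbf 1\{f(x)\ne y\}$ differ by at most $\zeta/3$. Since $R(\hat\pi)\le\int(1-\phi(m_{\hat\mu}))\,dG$ and $2+b\le3$, the general bound follows.

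For a), take the triple $(1/2,1/8,0)$. For b), take \eqref{eq:tripleU}. For c), take
\[
a=\max\Big\{\frac12,\sqrt{\frac r{r+4\delta}}\Big\},\qquad b=\frac{(1-a)^2}{4a},\qquad c=0 .
\]
Then $b\le1/8$ and $2\sqrt{a(1+b)}=1+a$, so the triple is admissible, and $a\delta+br=W(\delta,r)$.
\end{proof}

\textbf{Remark.}
\begin{enumerate}
\item The theorem applies to model \eqref{eq:model} after conditioning on which observations come from $G$, and then $N/n\to\delta$. The Bayes rules in the proof of Theorem~\ref{thm:exact} predict label 2 on at most three intervals, so they lie in a class with $d\le6$. The limiting value $\min\{W,U\}$ therefore cannot be lowered for classes of finite VC dimension either.
\item The objective is concave and $\Psi'$ is 3-Lipschitz. The Frank--Wolfe method \cite{Jaggi} achieves \eqref{eq:foc} up to $\alpha|Q|$ with $O(1/\alpha)$ calls to weighted empirical risk minimization over $\mathcal F$, as in \cite{Blanc}. This adds $\alpha(1+N/n)$ to the bound.
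\end{enumerate}

\section{Related work}\label{sec:related}
In statistics, model \eqref{eq:model} is basic to robust estimation \cite{Huber}. Horowitz and Manski \cite{HM} studied what it allows one to identify. Manski \cite{Manski} showed that minimax regret decisions under partial identification tend to split between actions, and our rules behave in this way. In remote sensing, Yan et al.\ \cite{YGCZ} proposed the model for mis-registration and proved the bound $\delta$. Their extension to several classes carries a factor that depends on the class proportions. Theorem~\ref{thm:exact} shows that the minimax loss has no such factor.

In machine learning, the closely related model is that of malicious noise, usually studied with clean labels given by a member of a known class. Kearns and Li \cite{KL} showed that $\delta$ is the optimal error of deterministic hypotheses. The interval $[1,2)$ in our lower bound is their construction. Cesa-Bianchi et al.\ \cite{CB} showed that randomizing between conflicting labels helps. They proved the lower bound $\delta/2$ and attained it with samples larger than the domain. Caramanis and Mannor \cite{CM} gave distribution-dependent error bounds for two-class learning under adversarial disturbances. Klivans et al.\ \cite{KSTV} obtained efficient algorithms with optimal error when the clean labels are noiseless and clean unlabeled data are available. The result closest to ours is the following, in our notation.

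\begin{theorem}[Blanc \cite{Blanc}]\label{thm:blanc}
Let $K=2$, and let the clean labels be given by a member of a class of VC dimension $d$. Under malicious noise of rate $\epsilon$, a randomized classifier with error at most $\delta/2+\alpha$ can be learned from $O(d/\alpha^2)$ examples, with $O(1/\alpha)$ calls to empirical risk minimization.
\end{theorem}

Our results differ from this one and from that of \cite{YGCZ} in three ways.
\begin{itemize}
\item[(1)] \emph{The setting is wider.} We allow any clean distribution and any number of classes. The error and sample size in Theorem~\ref{thm:blanc} are those of Theorem~\ref{thm:finite} a) with $K=2$ and $R_{\mathcal F}=0$.
\item[(2)] \emph{The bound is smaller.} Theorem~\ref{thm:blanc} can be applied to noisy labels by counting the errors of the best classifier, of mass $r$, as contamination. This gives risk at most $r+(\delta+r)/2$. Combined with \cite{YGCZ}, it bounds the loss by
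\begin{equation}\label{eq:old}
\min\{\delta,\ \delta/2+r/2\},
\end{equation}
which gains nothing over $\delta$ once $r\ge\delta$. We have $W(\delta,r)\le\delta/2+r/8$ and $W(\delta,r)<\delta$. So our bound is strictly below \eqref{eq:old} for every $r>0$, and $\min\{W,U\}$ cannot be improved.
\item[(3)] \emph{Overlapping classes require new arguments.} The hardest distributions contain a region, the circle $[2,3)$, where the observed label frequencies are unequal and yet give no help in predicting the clean label. The right amount of randomization there depends on the unknown $R^*$. Lemmas~\ref{lem:point} and~\ref{lem:env} show that it can be set from $\tilde R^*$ at no cost.
\end{itemize}

\section{Numerical comparison}\label{sec:num}
Table~\ref{tab:values} evaluates the formulas for amounts of contamination in the range considered in \cite{YGCZ}. It involves no simulation. With $10\%$ contamination and a Bayes risk of $10\%$, the guaranteed loss is $11.11$ percentage points by \cite{YGCZ} and $10.56$ by \eqref{eq:old}. The exact minimax value is $6.81$.

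\begin{table}[ht]
\caption{\it Loss in accuracy, in percentage points. The last four columns give the minimax loss $V(\epsilon,r)$, with the bound \eqref{eq:old} in parentheses.}\label{tab:values}
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$\epsilon$&$\delta$&$r=0.02$&$r=0.05$&$r=0.10$&any $G$\\\hline
0.01&1.01&0.74 (1.01)&0.86 (1.01)&0.92 (1.01)&0.99\\\hline
0.05&5.26&2.88 (3.63)&3.26 (5.13)&3.81 (5.26)&4.76\\\hline
0.10&11.11&5.81 (6.56)&6.18 (8.06)&6.81 (10.56)&9.09\\\hline
\end{tabular}
\end{center}
\end{table}

The gain over $\delta$ is a constant factor whenever $R^*=O(\epsilon)$. For fixed $r>0$ and $\epsilon\to0$ it is of second order, since $W(\delta,r)=\delta-\delta^2/r+O(\delta^3)$. By Theorem~\ref{thm:exact}, no algorithm gains at first order in that regime.

\section{Conclusion and discussion}\label{sec:concl}
For $\epsilon\le1/2$, the minimax loss in accuracy under data contamination is $\min\{W(\delta,r),U(\delta)\}$, whatever the number of classes. It is always less than $\epsilon/(1-\epsilon)$, the worst-case loss of consistent classifiers. It is attained by post-processing an estimate of the contaminated posterior, and in finite samples by a weighted vote. The finite sample result also covers dependent contamination, which \cite{YGCZ} raised as an issue for mis-registered pixels, provided the clean points are independent draws from $G$.

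Two questions remain. Theorem~\ref{thm:learn} adapts to the unknown Bayes risk, whereas Theorem~\ref{thm:finite} c) uses a known bound $r$. We have not shown that the same adaptation is possible at the rate $\sqrt{d/n}$. Also, our bounds allow $H$ to be arbitrary. Mis-registration mostly affects pixels near class boundaries, and a model that uses this structure may admit a smaller loss.

\end{document}
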